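# A Sharp Accuracy Limit for Horizon-Independent Sweep Methods on Contracting Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strongly contracting system, Smith and Bullo bounded the Lipschitz constant of the Method of Successive Approximations (MSA) by a gain $\rho$ that does not involve the horizon. If $\rho<1$, every tolerance is therefore met after a horizon-independent number of forward-backward sweeps. We determine how much of this guarantee any sweep method can retain when $\rho>1$. For control-affine problems in arbitrary norms, with a strongly convex control cost and a convex control set of diameter $D$, the critical tolerance for the sup-norm MSA residual is
$$\varepsilon^*=D\,\frac{\rho-1}{\rho+1}.$$
Below $\varepsilon^*$, the worst-case number of sweeps is linear in the horizon. The lower bound uses linear dynamics, a time-varying cost and dimension logarithmic in the horizon, and it allows randomization, feedback and derivatives of every order. Above $\varepsilon^*$, a new variant of MSA succeeds with a number of sweeps independent of both horizon and dimension.

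## I. Introduction

Many algorithms for optimal control alternate between simulating the system and integrating an adjoint equation along the result. The prototype is the Method of Successive Approximations [2], which replaces the control after each such sweep by the minimizer of the Hamiltonian. The work in one sweep is already proportional to the horizon $T$. For long horizons, the main question is whether the number of sweeps must grow as well.

Convergence criteria for general dynamics restrict the horizon [3]. Regularized iterations [4], [5] rely on the decrease of a cost accumulated over all of $[0,T]$, and overlapping decompositions converge locally under second-order conditions [6]. Smith and Bullo [1] obtained a global result by assuming that the dynamics contract in some norm. The costate then contracts in the dual norm, and MSA is $\rho$-Lipschitz in the sup norm for an explicit $\rho$ independent of $T$. This settles the question when $\rho<1$.

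For $\rho>1$, the best horizon-independent guarantee we know of comes from fixed-point theory. A $\rho$-Lipschitz self-map of a convex set of diameter $D$ has minimal displacement at most $D(1-1/\rho)$, and this bound is sharp for general maps [7]. Following Diakonikolas [8], Bravo, Cominetti and Lee [9] approached it with a Halpern iteration. These results do not decide what is possible in optimal control, where controls with arbitrarily small residual exist and the iteration has a cost functional behind it.

This paper finds the exact limit for control-affine problems with strongly convex control cost. In §III, we show that contraction gives every time window its own approximate Lyapunov function. In §IV, we use these functions to reach any tolerance above $D(\rho-1)/(\rho+1)$ in a horizon-independent number of sweeps. Near $\rho=1$, this halves the tolerance available from [7]–[9]. In §V, we construct an example on which every smaller tolerance costs every sweep method a number of sweeps proportional to $T$. In particular, no redesign of the sweep iteration can extend the horizon-independent convergence of [1] to any gain larger than one.

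Several ingredients have precedents. Hiding a chain of random directions is a standard device for oracle lower bounds, and the closest instance is the nonconvex chain of Carmon, Duchi, Hinder and Sidford [10]. Our chain must work at every $\rho>1$ and lose no constant, which we achieve through the equal-area rule for bistable fronts [11]. Weighted energies are familiar from extended gradient systems [12]. Balliu et al. [13] stop cascades of local corrections in distributed potential problems by making regions resistant to them. Their method searches entire neighborhoods exhaustively, which sweeps cannot do.

## II. Preliminaries

### A. Optimal Control of Contracting Systems

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ and $|\cdot|$ a norm on $\mathbb R^k$, with duals $\|\cdot\|_\star$ and $|\cdot|_\star$. The Euclidean norm is $\|\cdot\|_2$, and $a_+=\max\{a,0\}$.

**Problem 1 (Optimal control).** Let $U\subset\mathbb R^k$ be compact and convex with $0\in U$, and let $\mathcal U$ be the set of measurable maps $[0,T]\to U$. Minimize over $\mathcal U$
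$$J[u]=\int_0^T\phi(t,x,u)\,dt+\psi(x(T)),\qquad \dot x=f(t,x,u),\quad x(0)=x_0,$$
where $f,\phi,\psi$ and their $x$-derivatives are continuous.

The Hamiltonian is $H=\lambda^{\mathsf T}f+\phi$. The costate solves $\dot\lambda=-H_x$ with $\lambda(T)=\psi_x(x(T))$. Let $X$ and $\Lambda$ be bounded sets containing all state and costate values. The first two assumptions are those of [1]. All bounds are uniform over $t\in[0,T]$, $x\in X$, $u\in U$ and $\lambda\in\Lambda$.

**Assumption 1 (Contraction).** The logarithmic norm of $D_xf$ induced by $\|\cdot\|$ is at most $-c<0$ on all of $\mathbb R^n$.

**Assumption 2 (Lipschitz data).** The map $f$ is $\ell_{f,u}$-Lipschitz in $u$. As maps into $(\mathbb R^n,\|\cdot\|_\star)$,

1. $D_xf^{\mathsf T}\lambda$ is $\ell_{f_x,x}$-Lipschitz in $x$ and $\ell_{f_x,u}$-Lipschitz in $u$,
2. $\phi_x$ is $\ell_{\phi_x,x}$-Lipschitz in $x$ and $\ell_{\phi_x,u}$-Lipschitz in $u$, and
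3. $\psi_x$ is $\ell_{\psi_x,x}$-Lipschitz.

In [1], the minimizer of $H$ is assumed to be Lipschitz. We use a structural condition that implies this.

**Assumption 3 (Convex control cost).** There is a continuous $g(t,u)$, 1-strongly convex on $U$ with respect to $|\cdot|$, such that $f$ and $\phi-g$ are affine in $u$. Thus
$$H=g(t,u)-p(t,x,\lambda)^{\mathsf T}u+(\text{terms free of }u).$$
As a map into $(\mathbb R^k,|\cdot|_\star)$, $p$ is $\ell_{h,x}$-Lipschitz in $x$ and $\ell_{h,\lambda}$-Lipschitz in $\lambda$, where $\lambda$ is measured in $\|\cdot\|_\star$.

Any positive modulus of convexity can be scaled to one. Put
$$\gamma_0(t,p)=\max_{u\in U}\{p^{\mathsf T}u-g(t,u)\}.$$
The unique minimizer of $H$ is $h=\nabla\gamma_0(t,p)$, where $\nabla$ acts on $p$. By strong convexity, $\nabla\gamma_0$ is 1-Lipschitz from $|\cdot|_\star$ to $|\cdot|$. Hence $\ell_{h,x}$ and $\ell_{h,\lambda}$ are Lipschitz constants of $h$, as in [1].

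### B. The MSA Operator and Its Residual

For $u\in\mathcal U$ with state $x$ and costate $\lambda$, define
$$P(u)(t)=p(t,x(t),\lambda(t)),\qquad \operatorname{MSA}(u)(t)=\nabla\gamma_0(t,P(u)(t)),$$
$$\operatorname{res}(u)=\sup_{t\in[0,T]}|\operatorname{MSA}(u)(t)-u(t)|.$$
The residual is the usual stopping criterion. It vanishes exactly when $u$ satisfies Pontryagin's principle at every time.

**Theorem 1 (Smith and Bullo [1]).** *Under Assumptions 1–3, MSA is Lipschitz in the sup norm with constant $b_1\kappa+b_2\kappa^2$, where $\kappa=(1-e^{-cT})/c$ and*
$$b_1=\ell_{h,x}\ell_{f,u}+\ell_{h,\lambda}(\ell_{\psi_x,x}\ell_{f,u}+\ell_{\phi_x,u}+\ell_{f_x,u}),\qquad b_2=\ell_{h,\lambda}\ell_{f,u}(\ell_{\phi_x,x}+\ell_{f_x,x}).$$

Let $\mathcal P(\rho,D)$ be the class of problems, in all dimensions and norms, that satisfy Assumptions 1–3 with
$$b_1/c+b_2/c^2\le\rho,\qquad \operatorname{diam}U\le D.$$
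If $\rho<1$, the $i$th MSA iterate has residual at most $\rho^iD$. From now on, we take $\rho\ge1$ and write
$$\varepsilon^*=D\,\frac{\rho-1}{\rho+1}.$$

Replacing $(t,x,u,J)$ by $(ct,x/D,u/D,cJ/D^2)$ preserves the assumptions. It turns $(b_1,b_2)$ into $(b_1/c,b_2/c^2)$ and divides residuals by $D$. *We therefore set $c=D=1$, except in the statements of Theorems 8 and 10 and Corollary 11.*

### C. Sweep Methods

A lower bound needs a model of what an algorithm can learn. Write the running cost as a known function plus an unknown state cost $Q(t,x)$. All other data are disclosed in advance.

**Definition 2 (Sweep method).** A *forward rule* $S$ assigns a control $S(Q)\in\mathcal U$ to each admissible $Q$, subject to one condition. Let $x$ be the trajectory of $S(Q)$. If $Q'=Q$ on a neighborhood of $\{(t,x(t)):t\le s\}$, then $S(Q')=S(Q)$ on $[0,s]$.

A *sweep* executes a forward rule and returns $S(Q)$ together with the germ of $Q$ along the trajectory. A *sweep method* chooses each rule, and finally an output control, from the previous returns and a random seed.

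One return determines the costate, the Hamiltonian along the trajectory, and every derivative of the cost that exists there. A forward rule may be a feedback law that reacts to the cost as it is encountered. The model thus includes MSA and its regularized and extrapolated variants, gradient and Newton methods in the control, differential dynamic programming, and forward shooting. It excludes passes that explore new states adaptively in reverse time. Our upper bounds use only *open-loop* sweeps, for which $S$ is constant.

## III. Local Energies of the Iteration

The cost $J$ can fall by an amount proportional to $T$, so its decrease says little about a particular time. This section replaces $J$ by functions that each see one window.

### A. Decay of Influence

For a signal $z$, write $[z](t)=\int_0^Te^{-|t-s|}|z(s)|\,ds$. Also let $G(u)=\int_0^Tg(t,u)\,dt-J[u]$.

**Lemma 3 (Locality and smoothness).** *For a problem in $\mathcal P(\rho,1)$ and $u,u'\in\mathcal U$,*
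$$|P(u')(t)-P(u)(t)|_\star\le\rho\min\{1,[u'-u](t)\},\tag{1}$$
$$\Big|G(u')-G(u)-\int_0^TP(u)^{\mathsf T}(u'-u)\,dt\Big|\le\frac\rho2\int_0^T|u'-u|^2dt.\tag{2}$$

Fix an integer $L\ge2$. A *window* is a weight $\omega(t)=e^{-|t-t_0|/L}$ with $t_0\in[0,T]$. Write $\|z\|_\omega^2=\int_0^T\omega|z|^2dt$, and define $\|p\|_{\omega,\star}$ in the same way from $|\cdot|_\star$.

**Lemma 4 (Local potentials).** *For each window there are a functional $G_\omega$ on $\mathcal U$ and signals $P_\omega(u)$ such that*
$$\Big|G_\omega(u')-G_\omega(u)-\int_0^T\omega P_\omega(u)^{\mathsf T}(u'-u)\,dt\Big|\le\frac\rho2\|u'-u\|_\omega^2,$$
$$\|P_\omega(u)-P(u)\|_{\omega,\star}\le 3\rho/\sqrt L.$$

A single sweep therefore supplies an approximate gradient for all windows at once.

### B. Relaxed Iterations

**Definition 5 (Response potential).** A *response potential* is a continuous function $\gamma(t,p)$, convex and differentiable in $p$, whose gradient takes values in $U$ and is 1-Lipschitz from $|\cdot|_\star$ to $|\cdot|$. Its *response operator* is $R_\gamma(u)(t)=\nabla\gamma(t,P(u)(t))$.

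For example, $R_{\gamma_0}=\operatorname{MSA}$. We study the iteration
$$d^i=R_\gamma(u^i)-u^i,\qquad u^{i+1}=u^i+\frac{d^i}{2\rho},\tag{3}$$
which is a generalized conditional gradient method [14] and uses one sweep per step.

**Lemma 6 (Local descent).** *Let $\gamma$ be a response potential, let $p^0$ be a continuous signal, and put $u^0(t)=\nabla\gamma(t,p^0(t))$. Suppose that $\sigma\ge1$ and, for all $t$ and $p$,*
$$\gamma(t,p)\le\gamma(t,p^0(t))+u^0(t)^{\mathsf T}(p-p^0(t))+\frac{|p-p^0(t)|_\star^2}{2\sigma}.\tag{4}$$
*Then, for every window and $0\le i\le L$,*
$$\frac1{16\rho}\sum_{l<i}\|d^l\|_\omega^2+\frac{\sigma-\rho}2\|u^i-u^0\|_\omega^2\le9\rho+\big(3\rho+\|P(u^0)-p^0\|_{\omega,\star}\big)\|u^i-u^0\|_\omega.\tag{5}$$
*For $\omega\equiv1$, (5) holds for all $i\ge0$ with the terms $9\rho$ and $3\rho$ omitted.*

Condition (4) always holds with $\sigma=1$.

## IV. A Horizon-Independent Method

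Lemma 6 gives each window a good iterate. Neighboring windows may choose very different iterates, however, and joining them then creates a large residual. If (4) held with $\sigma>\rho$ at a good starting point, (5) would keep all iterates close to it. The next lemma obtains this property by perturbing the Hamiltonian minimizer.

**Lemma 7 (Pinned response).** *Let $\sigma>1$ and $\varepsilon_\sigma=(\sigma-1)/(\sigma+1)$. Let $\bar p$ be a continuous signal and $\bar v=\nabla\gamma_0(\cdot,\bar p)$. Suppressing $t$, define*
$$\Delta(p)=\gamma_0(p)-\gamma_0(\bar p)-\bar v^{\mathsf T}(p-\bar p),\qquad \alpha(s)=\Big(1-\frac{\varepsilon_\sigma}{\min\{\sqrt{2s},1\}}\Big)_+,$$
$$\gamma(p)=\bar v^{\mathsf T}p+\int_0^{\Delta(p)}\alpha(s)\,ds,$$
*with $\alpha(0)=0$. Then*

1. *$\gamma$ is a response potential,*
2. *$|\nabla\gamma-\nabla\gamma_0|\le\varepsilon_\sigma$ everywhere, and*
3. *(4) holds with $p^0=\bar p$ and $u^0=\bar v$.*

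The resulting update is simple. The quantity $\Delta$ equals $H(t,x,\lambda,\bar v)-\min_UH$, and
$$\nabla\gamma=\bar v+\alpha(\Delta)(h-\bar v).\tag{6}$$
The response stays at the anchor $\bar v$ while the anchor nearly minimizes the Hamiltonian. Otherwise it moves part of the way toward the minimizer.

For integers $0\le j\le T/L$, let $t_j=jL$, let $\omega_j$ be the window centered at $t_j$, and let $I_j=[t_j,t_j+L)\cap[0,T]$.

**Algorithm 1 (Pinned MSA).** *Input:* $\delta\in(0,1]$ and an integer $L\ge2$.

1. Run $L$ steps of (3) with $\gamma_0$, starting from $\operatorname{MSA}(0)$. For each $j$, let $a_j$ be an iterate $u^i$, $i<L$, that minimizes $\|d^i\|_{\omega_j}$.
2. Set $a=a_j$ on $I_j$. Compute $\bar p=P(a)$ and $\bar v=\operatorname{MSA}(a)$. Form $\gamma$ as in Lemma 7 with $\sigma=\rho+\delta$.
3. Run $L$ steps of (3) with $\gamma$, starting from $\bar v$. For each $j$, choose $i<L$ to minimize $\|d^i\|_{\omega_j}$, and set $v_j=R_\gamma(u^i)$.
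4. For each $j\ge1$, choose $s_j\in[t_{j-1},t_j]$ to minimize $[v_j-v_{j-1}](s_j)$.
5. Return the control $\hat u$ that starts as $v_0$ and switches from $v_{j-1}$ to $v_j$ at time $s_j$.

**Theorem 8 (Upper bounds).** *Let $\rho\ge1$ and $\delta\in(0,1]$. For every problem in $\mathcal P(\rho,D)$, the following hold after normalization.*

1. *With $L=\lceil C\delta^{-4}\rceil$, where $C$ depends only on $\rho$, Algorithm 1 uses $2L+2$ open-loop sweeps and returns a control whose residual, in the original units, is at most $\varepsilon^*+\delta D$.*
2. *Iteration (3) with $\gamma_0$ yields a control with residual at most $\delta D$ within $1+\lceil24\rho^4cT/\delta^2\rceil$ open-loop sweeps.*

## V. A Matching Example

We now show that the factor $cT$ in statement 2 is unavoidable at every tolerance below $\varepsilon^*$. Fix $\rho>1$ and $0\le\varepsilon<\varepsilon^*$. Take $k=n$ and
$$U=\{u\in\mathbb R^n_{\ge0}:\|u\|_2\le1\},\qquad \|z\|=|z|=\max_{w\in U}\max\{w^{\mathsf T}z,-w^{\mathsf T}z\}.$$
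The dynamics and costs are
$$\dot x=-x+u,\quad x_0=0,\qquad \psi=0,\qquad \phi=\tfrac12\|u\|_2^2+Q(t,x),$$
$$Q(t,x)=-\frac\rho2\big(w(t)^{\mathsf T}x-\beta(t)\big)_+^2.\tag{7}$$
The example has parameters $\eta\in(0,1)$ and $\tau\ge2$, with $T\ge4\tau$. The curve $w(t)\in U$ has Euclidean length $\|w(t)\|_2=1$ and Euclidean speed at most $2/\tau$. The threshold $\beta$ equals $\eta$ on $[0,T-\tau]$, equals $-1$ on $[T-\tau/2,T]$, and is affine in between. Note that $x(t)\in U$ for every control.

### A. Checking the Assumptions

The dynamics have $c=\ell_{f,u}=1$. Since $|z|\le\|z\|_2$, the control cost is 1-strongly convex. We have $p=-\lambda$, so $\ell_{h,\lambda}=1$. Each $w\in U$ has $\|w\|_\star\le1$, so $\ell_{\phi_x,x}=\rho$. The other constants vanish, giving $b_1=0$ and $b_2=\rho$. Finally, $w^{\mathsf T}u\in[0,1]$ for $w,u\in U$, so $\operatorname{diam}U\le1$. The example belongs to $\mathcal P(\rho,1)$.

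### B. Propagation of the Reward

Near the final time, the reward in (7) forces the state to align with $w$. This in turn makes alignment profitable slightly earlier. A control with small residual cannot interrupt the process anywhere.

**Lemma 9 (Propagation).** *There are $\eta$ and $\tau$, depending only on $\rho$ and $\varepsilon$, with the following property. For every $T\ge4\tau$ and every curve $w$ as above, any control with $\operatorname{res}(u)\le\varepsilon$ satisfies $w(t)^{\mathsf T}x(t)>\eta$ for some $t\in[0,\tau]$.*

The proof treats the residual as a force opposing a front between the aligned and unaligned states. The equal-area rule shows that the force must be at least $\varepsilon^*$ to hold the front in place.

### C. The Lower Bound

Before time $T-\tau$, the cost $Q$ vanishes near all states that are poorly aligned with $w$. If $w$ passes through a sequence of random directions, a sweep can discover only the next few.

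**Theorem 10 (Lower bound).** *Let $\rho>1$ and $0\le\varepsilon<\varepsilon^*$. There is a constant $C$, depending only on $\rho$ and $\varepsilon/D$, such that the following holds whenever $cT\ge C$. There is a random problem in $\mathcal P(\rho,D)$, with rate $c$, horizon $T$ and $n=k\le C\log(cT)$, on which every sweep method using at most $cT/C$ sweeps attains residual at most $\varepsilon$ with probability at most $1/(cT)$.*

Theorems 8 and 10 together give the threshold.

**Corollary 11 (Sharp accuracy limit).** *Fix $\rho\ge1$, $D>0$ and $\varepsilon>0$. Let $N(cT)$ be the least number of sweeps with which a sweep method attains residual at most $\varepsilon$, with probability at least $1/2$, on each problem in $\mathcal P(\rho,D)$ with the given value of $cT$. As $cT\to\infty$,*
$$N(cT)=\begin{cases}O(1),&\varepsilon>D(\rho-1)/(\rho+1),\\ \Theta(cT),&\varepsilon<D(\rho-1)/(\rho+1).\end{cases}$$

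The obstruction does not depend on the unusual norm. In Euclidean norms, the example has the same gain, residuals at least as large, and diameter $\sqrt2$. Theorem 10 therefore holds for Euclidean problems whenever $\varepsilon<\varepsilon^*/\sqrt2$.

## VI. Conclusions

The value $\rho=1$ in the analysis of [1] is a limit for all sweep methods. Beyond it, some positive tolerance requires a number of sweeps proportional to the horizon. For control-affine problems with strongly convex control cost, taken over all norms and dimensions, we located the transition at $D(\rho-1)/(\rho+1)$.

We have not decided the borderline case $\varepsilon=\varepsilon^*$, optimized the power of $\delta$ in Theorem 8, or closed the factor $\sqrt2$ for Euclidean norms. For the full class of [1] with convex $U$, our example and the Halpern bound [9] place the limit of horizon-independent accuracy between $D(\rho-1)/(\rho+1)$ and $D(\rho-1)/\rho$. Its exact value there remains open.

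## Appendix: Proofs

### A. Proof of Lemma 3

Let $\delta u=|u'-u|$. Let $\delta x$ and $\delta\lambda$ be the norm and dual norm of the corresponding state and costate differences. The Grönwall comparison lemma and the dual contraction theorem of [1] give
$$\delta x(t)\le\ell_{f,u}\int_0^te^{s-t}\delta u(s)\,ds,$$
$$\delta\lambda(t)\le\ell_{\psi_x,x}e^{t-T}\delta x(T)+\int_t^Te^{t-r}\big((\ell_{\phi_x,x}+\ell_{f_x,x})\delta x(r)+(\ell_{\phi_x,u}+\ell_{f_x,u})\delta u(r)\big)dr.$$
Insert these into $|P(u')-P(u)|_\star\le\ell_{h,x}\delta x+\ell_{h,\lambda}\delta\lambda$, and use $\int_{\max\{t,s\}}^Te^{t+s-2r}dr\le\frac12e^{-|t-s|}$. This yields
$$|P(u')(t)-P(u)(t)|_\star\le\int_0^TK(t,s)\,\delta u(s)\,ds,$$
$$K(t,s)=k_1e^{s-t}\mathbf 1_{s<t}+k_2e^{t-s}\mathbf 1_{s>t}+k_3e^{t+s-2T}+\tfrac12b_2e^{-|t-s|},$$
with $k_i\ge0$ and $k_1+k_2+k_3=b_1$. We have $K\le\rho e^{-|t-s|}$, and the integral of $K$ in either variable is at most $\rho$. Since $\delta u\le1$, (1) follows.

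By the Schur test, $P$ is also $\rho$-Lipschitz from $L^2(|\cdot|)$ to $L^2(|\cdot|_\star)$. The adjoint formula for the first variation gives
$$\frac{d}{ds}G(u+s(u'-u))=\int_0^TP(u+s(u'-u))^{\mathsf T}(u'-u)\,dt.$$
Integrating over $s\in[0,1]$ proves (2). ∎

### B. Proof of Lemma 4

Let $r$ be exponentially distributed with mean $L$. Put $I=[t_0-r,t_0+r]$ and $u_I=u\mathbf 1_I\in\mathcal U$. Then $\Pr(t\in I)=\omega(t)$. Define
$$G_\omega(u)=\mathbb E\,G(u_I),\qquad P_\omega(u)(t)=\mathbb E\big(P(u_I)(t)\mid t\in I\big).$$
Applying (2) to $u_I,u_I'$ and taking expectations proves the first inequality.

For $t\in I$, (1) gives $|P(u_I)(t)-P(u)(t)|_\star\le2\rho e^{-(r-|t-t_0|)}$. Given $t\in I$, the variable $r-|t-t_0|$ is again exponential with mean $L$. Hence $|P_\omega(u)(t)-P(u)(t)|_\star\le2\rho/(L+1)$. The second inequality follows from $\int\omega\le2L$. ∎

### C. Proof of Lemma 6

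Let $\gamma^*$ be the convex conjugate of $\gamma$ in $p$, and put
$$E(u)=\int_0^T\omega\,\gamma^*(t,u(t))\,dt-G_\omega(u).$$
The value $E(u^0)$ is finite because $\gamma^*(u^0)=(p^0)^{\mathsf T}u^0-\gamma(p^0)$. Conjugating (4) gives
$$\gamma^*(u)\ge\gamma^*(u^0)+(p^0)^{\mathsf T}(u-u^0)+\frac\sigma2|u-u^0|^2.\tag{8}$$
Together with Lemma 4, this implies
$$E(u)-E(u^0)\ge\frac{\sigma-\rho}2\|u-u^0\|_\omega^2-\big(3\rho+\|P(u^0)-p^0\|_{\omega,\star}\big)\|u-u^0\|_\omega.\tag{9}$$

Inequality (8) holds with $\sigma=1$ at every base point. At the base point $P(u^i)(t)$, it reads
$$\gamma^*(u^i+d^i)-\gamma^*(u^i)\le P(u^i)^{\mathsf T}d^i-\tfrac12|d^i|^2.$$
Put $\theta=1/(2\rho)$. Convexity of $\gamma^*$ and Lemma 4 give
$$E(u^{i+1})-E(u^i)\le\frac{3\rho\theta}{\sqrt L}\|d^i\|_\omega-\Big(\frac\theta2-\frac{\rho\theta^2}2\Big)\|d^i\|_\omega^2\le\frac{9\rho}L-\frac{\|d^i\|_\omega^2}{16\rho}.$$
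Summing and using (9) proves (5). For $\omega\equiv1$, use $G$, $P$ and (2) in place of Lemma 4. No gradient error then arises. ∎

### D. Proof of Lemma 7

Fix $t$ and write $h=\nabla\gamma_0(p)$. The function $\Delta$ is convex and nonnegative, and its gradient $h-\bar v$ is 1-Lipschitz. Hence $0\le\inf\Delta\le\Delta(p)-\frac12|h-\bar v|^2$. Using also $\operatorname{diam}U\le1$, we obtain
$$|h-\bar v|\le\min\{\sqrt{2\Delta(p)},1\},\qquad \Delta(p)\le\int_0^{|p-\bar p|_\star}\min\{r,1\}\,dr.\tag{10}$$

The function $\alpha$ is Lipschitz and nondecreasing, with values in $[0,1]$. Thus $\gamma$ is convex, and its gradient (6) lies in $U$. Joint continuity follows from that of $\gamma_0$, $\bar p$ and $\bar v$.

Along a line traversed at unit $|\cdot|_\star$-speed, the derivative of (6) has norm at most $\alpha(\Delta)+\alpha'(\Delta)|h-\bar v|^2$ almost everywhere. If $\varepsilon_\sigma^2<2\Delta<1$, then $\alpha'(\Delta)=\varepsilon_\sigma(2\Delta)^{-3/2}$, and (10) bounds the second term by $1-\alpha(\Delta)$. On the rest of the line, $\alpha\circ\Delta$ has zero derivative almost everywhere. This proves statement 1.

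Statement 2 follows from $|\nabla\gamma-h|=(1-\alpha(\Delta))|h-\bar v|$ and (10).

For statement 3, note that $\gamma(\bar p)=\bar v^{\mathsf T}\bar p$ and $\nabla\gamma(\bar p)=\bar v$. With $s=|p-\bar p|_\star$, (10) and a change of variables give
$$\gamma(p)-\bar v^{\mathsf T}p\le\int_0^s\big(\min\{r,1\}-\varepsilon_\sigma\big)_+dr.$$
We have $\sigma=(1+\varepsilon_\sigma)/(1-\varepsilon_\sigma)$. For $s\le1$, the integral is at most $(1-\varepsilon_\sigma)^2s^2/2\le s^2/(2\sigma)$. For $s\ge1$, it equals
$$(1-\varepsilon_\sigma)s-\frac{1-\varepsilon_\sigma^2}2=\frac{s^2-(s-1-\varepsilon_\sigma)^2}{2\sigma}\le\frac{s^2}{2\sigma}.\qquad∎$$

### E. Proof of Theorem 8

Here $C$ denotes constants depending only on $\rho$. If $|t-t_j|\le L$, then $e^{-|t-s|/2}\le e\,\omega_j(s)$. By Cauchy–Schwarz,
$$[z](t)^2\le2e\int_0^Te^{-|t-s|/2}\omega_j(s)|z(s)|^2ds.$$
Consequently,
$$\sup_{|t-t_j|\le L}[z](t)\le C\|z\|_{\omega_j},\qquad\int_{|t-t_j|\le L}[z](t)^2dt\le C\|z\|_{\omega_j}^2.\tag{11}$$
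Since $\omega_j\le e^{1-|l-j|}$ on $I_l$, we also have
$$\|z\|_{\omega_j}^2\le C\max_l\int_{I_l}|z|^2dt,\tag{12}$$
and likewise for the dual norm.

*The anchor.* Apply (5) to step 1 with $\sigma=1$ and $p^0=P(0)$. We have $\|u^L-u^0\|_{\omega_j}\le\sqrt{2L}$, and (1) gives $\|P(u^0)-p^0\|_{\omega_j,\star}\le\rho\sqrt{2L}$. Hence $\sum_{i<L}\|d^i\|_{\omega_j}^2\le CL$, so
$$\|\operatorname{MSA}(a_j)-a_j\|_{\omega_j}\le C.$$
For $t\in I_j$, (1) gives
$$|\bar v(t)-a(t)|\le|\operatorname{MSA}(a_j)(t)-a_j(t)|+\rho\big(e^{t_j-t}+e^{t-t_j-L}\big).$$
Thus $\int_{I_j}|\bar v-a|^2dt\le C$ for all $j$, and (12) gives $\|\bar v-a\|_{\omega_j}\le C$. Applying (1), the integral bound in (11), and (12) again, we find
$$\|P(\bar v)-\bar p\|_{\omega_j,\star}\le C\quad\text{for all }j.$$

*The pinned iterates.* By Lemma 7, (5) applies to step 3 with $\sigma-\rho=\delta$. It becomes
$$\frac1{16\rho}\sum_{l<i}\|d^l\|_{\omega_j}^2+\frac\delta2\|u^i-\bar v\|_{\omega_j}^2\le C+C\|u^i-\bar v\|_{\omega_j}.$$
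Therefore $\|u^i-\bar v\|_{\omega_j}\le C/\delta$ for all $i\le L$, and $\sum_{i<L}\|d^i\|_{\omega_j}^2\le C/\delta$. The selected index has $\|d^i\|_{\omega_j}\le C/\sqrt{\delta L}$. Since $v_j=u^i+d^i$, it follows that $\|v_j-\bar v\|_{\omega_j}\le C/\delta$. For $|t-t_j|\le L$, (1) and (11) give
$$|R_\gamma(v_j)(t)-v_j(t)|\le\rho\,[d^i](t)\le C/\sqrt{\delta L}.\tag{13}$$

*The switches.* Since $\omega_j\le e\,\omega_{j-1}$, we have $\|v_j-v_{j-1}\|_{\omega_j}\le C/\delta$. Averaging over $[t_{j-1},t_j]$ in (11) shows that
$$[v_j-v_{j-1}](s_j)\le C/(\delta\sqrt L).$$
Let $t$ lie in the interval on which $\hat u$ uses $v_j$. Then $|t-t_j|\le L$, and
$$\hat u-v_j=\sum_{l>j}(v_l-v_{l-1})\mathbf 1_{[s_l,T]}-\sum_{1\le l\le j}(v_l-v_{l-1})\mathbf 1_{[0,s_l)}.$$
The point $s_l$ lies between $t$ and the support of the $l$th term. Hence
$$[\hat u-v_j](t)\le\sum_le^{-|t-s_l|}\,[v_l-v_{l-1}](s_l)\le C/(\delta\sqrt L).$$
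With (1) and (13), this gives $|R_\gamma(\hat u)(t)-\hat u(t)|\le C/(\delta\sqrt L)$ for every $t$. By Lemma 7,
$$\operatorname{res}(\hat u)\le\varepsilon_{\rho+\delta}+\frac C{\delta\sqrt L}\le\varepsilon^*+\frac\delta2+\frac C{\delta\sqrt L}.$$
Taking $L\ge4C^2\delta^{-4}$ proves statement 1. Steps 1, 2 and 3 use $L+1$, $1$ and $L$ sweeps, respectively.

For statement 2, start from $u^0=\operatorname{MSA}(0)$. Lemma 6 with $\omega\equiv1$ and $\sigma=1$ gives $\sum_{i<N}\int_0^T|d^i|^2dt\le24\rho^2T$. Return $\operatorname{MSA}(u^i)$ for the index with the smallest integral. By (1) and Cauchy–Schwarz, its residual is at most $\rho(24\rho^2T/N)^{1/2}$. ∎

### F. Proof of Lemma 9

*Parameters.* Put $\varepsilon_1=(\varepsilon+\varepsilon^*)/2$ and $M=1-\varepsilon_1$, so that $M>2/(\rho+1)>1/\rho$. Define
$$F(z)=\big(\min\{\rho z,1\}-\varepsilon_1\big)_+,\qquad W(z)=\int_0^z(F(s)-s)\,ds.$$
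With $z_1=\varepsilon_1/(\rho-1)<1/\rho$, the function $F(z)-z$ is negative on $(0,z_1)$ and positive on $(z_1,M)$. Direct integration gives
$$W(M)=\frac M{2\rho}\big((\rho+1)M-2\big)>0.$$
This inequality is the equal-area condition, and it is equivalent to $\varepsilon_1<\varepsilon^*$.

Choose $m\in(z_1,M)$ with $W(m)>0$. Then $F(m)>m$, and $W(z)<W(m)$ for $0\le z<m$. Set $\eta=(\varepsilon_1-\varepsilon)/(2\rho)$, and take $\tau$ so large that
$$6/\tau\le\eta,\qquad\rho(1-e^{-\tau/4})\ge1,\qquad M(1-e^{-\tau/8})^2\ge m.$$

*Reduction to a scalar inequality.* Let $\operatorname{res}(u)\le\varepsilon$. Put $y=w^{\mathsf T}u\in[0,1]$ and $\mu=\rho(w^{\mathsf T}x-\beta)_+\in[0,2\rho]$. Define
$$\xi(t)=\int_0^te^{s-t}y(s)\,ds,\qquad z(t)=\int_t^Te^{t-s}\xi(s)\,ds,\qquad r(t)=\int_t^Te^{t-s}\mu(s)\,ds.$$
The state is $x(t)=\int_0^te^{s-t}u(s)\,ds$, and $P(u)(t)=\int_t^Te^{t-s}\mu(s)w(s)\,ds$. The speed bound on $w$ therefore gives
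$$-2/\tau\le w^{\mathsf T}x-\xi\le2/\tau,\qquad\|P(u)-rw\|_2\le4\rho/\tau.\tag{14}$$

The value $\operatorname{MSA}(u)(t)$ is the Euclidean projection of $P(u)(t)$ onto $U$. This projection is nonexpansive and sends $rw$ to $\min\{r,1\}w$. Hence
$$y\ge\min\{r,1\}-\varepsilon-4\rho/\tau.\tag{15}$$
By (14) and $\beta\le\eta$, we have $r\ge\rho z-\rho(\eta+2/\tau)$. Combining this with (15) and $y\ge0$ yields $y\ge F(z)$. Since $\dot z=z-\xi$ and $\dot\xi=y-\xi$, the derivative $\dot z$ is Lipschitz, and
$$\ddot z=z-y\le z-F(z)\ \text{ a.e.},\qquad\dot z(0)=z(0).\tag{16}$$

*Behavior near the final time.* On $[T-\tau/2,T]$, we have $\mu\ge\rho$. Thus $r\ge1$ on $[T-\tau/2,T-\tau/4]$, and (15) gives $y\ge M$ there. It follows that
$$z(T-3\tau/8)\ge M(1-e^{-\tau/8})^2\ge m.$$

*Propagation.* We claim that $z(0)>\varepsilon_1/\rho$. Suppose otherwise. Then $z(0)<m$, so there is a first time $b>0$ with $z(b)=m$, and $\dot z(b)\ge0$. By (16), $\ddot z<0$ almost everywhere near $b$. Thus $\dot z>0$ just before $b$.

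Let $(b',b)\subset(0,b)$ be the maximal interval ending at $b$ on which $\dot z>0$. There, (16) makes $\mathcal E=\frac12\dot z^2+W(z)$ nonincreasing. Hence
$$\mathcal E(b')\ge\mathcal E(b)\ge W(m)>W(z(b')).$$
This forces $\dot z(b')>0$, so $b'=0$ by maximality. But the boundary condition in (16) gives
$$\mathcal E(0)=\tfrac12z(0)^2+W(z(0))=\int_0^{z(0)}F(s)\,ds=0<W(m).$$
This contradiction proves the claim.

Finally, suppose that $w^{\mathsf T}x\le\eta$ throughout $[0,\tau]$. Then (14) and $\xi\le1$ give $z(0)\le\eta+2/\tau+e^{-\tau}\le2\eta\le\varepsilon_1/\rho$, contrary to the claim. ∎

### G. Proof of Theorem 10

Take $\eta$ and $\tau$ from Lemma 9. Let $T\ge4\tau$, and consider a method with $N\le T/(4\tau)$ sweeps. By conditioning on its seed, we may assume that it is deterministic.

*The random curve.* Put
$$q=\lceil64/\eta^2\rceil,\qquad\nu=\lceil32\eta^{-2}\log(18T^3/\eta)\rceil,\qquad n=2q\nu.$$
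Split the coordinates into two halves, and each half into $\nu$ groups of size $q$. Draw independent vectors $w_0,w_1,\dots$, using the first half for even indices and the second for odd indices. In each group of its half, $w_j$ has the entry $\nu^{-1/2}$ at one independently and uniformly chosen coordinate. Its other entries are zero.

Consecutive vectors are orthonormal. With $\theta_j=T-j\tau$, define on $[\theta_{j+1},\theta_j]$
$$w(t)=\cos\Big(\frac{\pi(\theta_j-t)}{2\tau}\Big)w_j+\sin\Big(\frac{\pi(\theta_j-t)}{2\tau}\Big)w_{j+1}.$$
This curve meets the requirements of §V.

*Concentration.* For fixed $x\in U$, the variable $w_j^{\mathsf T}x$ has mean at most $q^{-1/2}\le\eta/8$. It is a sum of $\nu$ independent terms whose squared ranges sum to at most $1/\nu$. Hoeffding's inequality [15] gives
$$\Pr(w_j^{\mathsf T}x\ge\eta/4)\le e^{-\nu\eta^2/32}.$$

Now let $x(\cdot)$ be a trajectory independent of $(w_l)_{l\ge j}$. The function $w(t)^{\mathsf T}x(t)$ is 2-Lipschitz. Apply the last bound to the two relevant vectors at each multiple of $\eta/8$ in $[0,\theta_j]$. There are at most $9T/\eta$ such times, so
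$$\Pr\big(w(t)^{\mathsf T}x(t)<\eta\text{ for all }t\in[0,\theta_j]\big)\ge1-T^{-2}.\tag{17}$$

*A simulated run.* Let $\chi_i:[0,T]\to[0,1]$ be continuous, equal to $0$ for $t\le\theta_{2i}$ and to $1$ for $t\ge\theta_{2i}+\tau/2$. The cost $Q_i=\chi_iQ$ is admissible and depends only on $w_0,\dots,w_{2i}$.

Simulate the method by answering its $i$th sweep with $Q_i$ in place of $Q$. Extend the method arbitrarily to any transcripts on which it is undefined. The $i$th simulated rule $S_i$ depends only on $w_0,\dots,w_{2i-2}$. The simulated output depends only on $w_0,\dots,w_{2N}$.

Let $x_i$ be the trajectory of $S_i(0)$, the control that $S_i$ produces for the zero state cost. Let $x_{N+1}$ be the trajectory of the simulated output. By (17), with probability at least $1-(N+1)T^{-2}\ge1-1/T$,
$$w(t)^{\mathsf T}x_i(t)<\eta\quad\text{for all }t\in[0,\theta_{2i-1}],\quad i=1,\dots,N+1.\tag{18}$$

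*Comparison with the true run.* Assume (18), and fix $i\le N$. The cost $Q$ vanishes on the relatively open set $O=\{(t,x):w(t)^{\mathsf T}x<\beta(t)\}$. This set contains the graph of $x_i$ over $[0,\theta_{2i-1}]$. By Definition 2, $S_i(Q)=S_i(0)$ on that interval.

The entire graph of the trajectory of $S_i(Q)$ therefore lies in
$$O\cup\{(t,x):t>\theta_{2i}+\tau/2\}.$$
On this relatively open set, $Q=Q_i$. Applying Definition 2 with $s=T$ shows that $S_i$ gives the same control and the same return for $Q$ and $Q_i$. By induction on $i$, the true and simulated runs coincide.

The true output thus has trajectory $x_{N+1}$. Since $\theta_{2N+1}\ge\tau$, (18) and Lemma 9 show that its residual exceeds $\varepsilon$. Finally, $n=O(\log T)$, and undoing the normalization gives the theorem. ∎
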